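\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Tightness and Consistency of COCA from a Linear Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider COCA, the semidefinite relaxation of Tyler's equation that
Soloveychik and Wiesel introduced for elliptical models with convex structure.
Their main results are that COCA equals Tyler's estimator when no structure is
imposed, and that it is consistent under any correct convex structure. We give
one short argument for both. Testing each matrix constraint on a single vector
yields a linear inequality, and a sum of squares then forces every whitened
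sample to be an eigenvector of the whitened solution. For the empirical
distribution this gives tightness, and for the population it gives almost sure
consistency. No property of Tyler's estimator is assumed, not even its
existence or uniqueness. The same inequality bounds the mean squared error
by $O(1/n)$.
\end{abstract}

\section{Introduction}

Estimating a covariance matrix from heavy-tailed data calls for a robust
method, and estimating it from few samples calls for prior structure. The two
requirements are hard to meet together. Tyler's estimator \cite{tyler} is
robust, but it is defined by a nonlinear equation whose solution will generally
not be Toeplitz, banded, or of any other prescribed form.

Soloveychik and Wiesel \cite{sw} reconciled the two by relaxing Tyler's
equation to a convex program, which they named COCA. They stated two theorems
about it: tightness in the unstructured case and consistency in the structured
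case. The first is deduced from the fixed point theory of Pascal et al.\
\cite{pascal}. The second is sketched in \cite{sw}, and its proof is given in
the appendix of the journal version \cite{swj}.

Another body of work studies Tyler's estimator through its likelihood. The
negative log-likelihood is geodesically convex \cite{auderset,wiesel}, and its
relation to operator scaling leads to sharp error bounds in the unstructured
case \cite{fm,lr}. Under convex constraints, its stationary points can be found
by majorization-minimization \cite{sun}. These results do not cover structured
COCA, which minimizes a different objective.

In this note we prove both theorems of \cite{sw} from first principles. The
idea is to discard most of the information in the constraints. We keep one
scalar inequality per sample, and it is linear in the unknown matrix. As a
result, the unknown is never inverted and singular candidates need no separate
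treatment. The only limit theorem required is the law of large numbers for
finitely many bounded variables.

Section 2 fixes the model, and Section 3 recalls the earlier arguments and the
ideas we borrow. Section 4 contains the complete proofs of the two theorems.
Section 5 adds two consequences that those proofs do not need.

Vectors may be real or complex, and $^H$ is the conjugate transpose. We write
$\cP(p)$ for the positive semidefinite $p\times p$ matrices, $\preceq$ for the
associated order, and $|\cdot|$ for the Euclidean length. The matrix norm
$\|\cdot\|$ is arbitrary but fixed.

\section{Problem Formulation}

Let $x_1,x_2,\dots$ be independent copies of $x=r\Lambda u$, where $u$ is
uniform on the unit sphere in dimension $k$, $\Lambda$ is a $p\times k$ matrix,
and $r>0$ almost surely. The shape matrix $C_0=\Lambda\Lambda^H$ is positive
definite. Its scale can be absorbed in $r$, so we normalize $\Tr C_0=1$. The
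prior knowledge is a closed convex set $\cS\subseteq\cP(p)$ such that
\[
C_0\in\cS_1=\{C\in\cS:\Tr C=1\}.
\]
Positivity of $r$ and $C_0$ and closedness of $\cS$ are implicit in \cite{sw}
and explicit in \cite{swj}. We allow $r$ to depend on $u$, which covers the
generalized elliptical model of \cite{swj}.

We use only one feature of the model: the direction of $C_0^{-1/2}x$ is uniform
on the sphere. To see this, write $u=g/|g|$ with $g$ standard Gaussian. The
matrix $C_0^{-1/2}\Lambda$ has orthonormal rows, so it maps $g$ to a standard
Gaussian vector. In particular, the samples are almost surely in \emph{general
position}, meaning that any $p$ of them are linearly independent.

Tyler's estimator is a matrix $T\succ0$ of unit trace satisfying
\begin{equation}\label{tyler}
T=\frac pn\sum_{i=1}^n\frac{x_ix_i^H}{x_i^HT^{-1}x_i}.
\end{equation}
A COCA estimator is the matrix $C$ of any minimizer $(C,d)$ of
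\begin{equation}\label{coca}
\begin{aligned}
&\min_{C\in\cS_1,\ d\ge0}&&\|R(C,d)\|,\qquad
  R(C,d)=C-\frac1n\sum_{i=1}^n d_ix_ix_i^H,\\
&\text{subject to}&&d_ix_ix_i^H\preceq pC,\quad i=1,\dots,n.
\end{aligned}
\end{equation}
Minimizers exist because the feasible set is compact. The task is to show that
COCA equals $T$ when $\cS=\cP(p)$, and that it tends to $C_0$ for every $\cS$.

\section{Existing solutions}

\subsection{The fixed point approach}
Let $f(T)$ be the right-hand side of \eqref{tyler}. The tightness proof in
\cite{sw,swj} observes that a zero objective implies $C\preceq f(C)$. It relies
on three outside facts: $f$ has a fixed point, $C\preceq f(C)$ implies $C=f(C)$
\cite[Corollary V.1]{pascal}, and the fixed point is unique up to scale. The
second fact can also be obtained by taking a trace against $C^{-1}$. That
shortcut still leaves existence and uniqueness to be proved, and it requires
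$C$ to be invertible, whereas \eqref{coca} admits singular matrices. For
consistency, the outline in \cite{sw} calls for an asymptotic form of the same
nonlinear inequality. Our comparison is with that outline, as we have not
examined the appendix of \cite{swj}.

\subsection{Geodesic convexity and scaling}
Uniqueness in \eqref{tyler} also follows from strict geodesic convexity, up to
scale, of the negative log-likelihood \cite{auderset,wiesel}. Franks and Moitra
\cite{fm} control its Hessian through the map $X\mapsto(s_i^HXs_i)_i$, where
the $s_i$ are unit vectors. Our operator $L_n$ is built from that map and its
adjoint. The sum of squares in Lemma~\ref{eig} is the same Hessian at a fixed
point; compare the proof of \cite[Lemma 4.2]{fm}. What we add is
Lemma~\ref{lin}, which leads from the constraints of COCA directly to this
quadratic form, without a likelihood or geodesics.

For existence in \eqref{tyler}, the determinant minimization of Barthe
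\cite{barthe} (see also \cite{hm}) is very short for samples in general
position. We reproduce this known argument as Lemma~\ref{exist}, so that no
step rests on a citation.

\section{Analysis of the COCA estimator}

To a random unit vector $s$ we attach a linear map on Hermitian matrices,
\[
L(X)=X-p\,\E\big[(s^HXs)\,ss^H\big].
\]
Given a reference matrix $T\succ0$ in $\cS_1$, define the whitened directions
$s_i=T^{-1/2}x_i/|T^{-1/2}x_i|$. The map attached to their empirical
distribution is
\[
L_n(X)=X-\frac pn\sum_{i=1}^n(s_i^HXs_i)\,s_is_i^H .
\]

\begin{lemma}\label{lin}
If $(C,d)$ is feasible in \eqref{coca} and $A=T^{-1/2}CT^{-1/2}$, then
\begin{equation}\label{key}
L_n(A)\preceq T^{-1/2}R(C,d)\,T^{-1/2}.
\end{equation}
Moreover, $C=T$ with $d_i=p/(x_i^HT^{-1}x_i)$ is feasible, and its residual is
$R=T^{1/2}L_n(I)T^{1/2}$.
\end{lemma}
\begin{proof}
Put $w_i=d_i\,x_i^HT^{-1}x_i$. The right-hand side of \eqref{key} equals
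$A-\frac1n\sum_iw_is_is_i^H$, and the $i$-th constraint is equivalent to
$w_is_is_i^H\preceq pA$. Testing the constraint on $s_i$ gives
$w_i\le p\,s_i^HAs_i$, which proves \eqref{key}. The second claim is the case
$A=I$, $w_i=p$.
\end{proof}

\begin{lemma}\label{eig}
If $L(I)=0$, $A\succeq0$ and $L(A)\preceq0$, then $s$ is almost surely an
eigenvector of $A$.
\end{lemma}
\begin{proof}
The condition $L(I)=0$ says that $p\,\E[ss^H]=I$, so $p\,\E|As|^2=\Tr A^2$.
Hence
\[
p\,\E\big|As-(s^HAs)s\big|^2=\Tr A^2-p\,\E(s^HAs)^2=\Tr\big(A\,L(A)\big)\le0.
\qedhere
\]
\end{proof}

The next lemma serves only to show that the estimator named in
Theorem~\ref{tight} exists.

\begin{lemma}\label{exist}
For $n>p$ samples in general position, \eqref{tyler} has a solution $T\succ0$
of unit trace.
\end{lemma}
\begin{proof}
Consider $G(t)=\sum_ie^{t_i}x_ix_i^H$ on the hyperplane $\sum_it_i=0$ in
$\mathbb R^n$. Let $m=\max_it_i$, so that $m\to\infty$ as $|t|\to\infty$. The
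other $n-1$ coordinates have mean $-m/(n-1)$, so the $p$ largest coordinates
sum to at least $m(n-p)/(n-1)$. Keeping only those $p$ terms of $G$ gives
$\det G(t)\ge c\,e^{m(n-p)/(n-1)}$, where $c>0$ is the least Gram determinant
of $p$ samples. Therefore $\log\det G$ attains a minimum on the hyperplane.
There its partial derivatives $e^{t_i}x_i^HG^{-1}x_i$ are all equal. They sum
to $\Tr(G^{-1}G)=p$, so each is $p/n$, and $G/\Tr G$ solves \eqref{tyler}.
\end{proof}

The two theorems now follow from two choices of the reference matrix.

\begin{theorem}\label{tight}
Let $\cS=\cP(p)$ and $n\ge p+1$. For samples in general position, and hence
almost surely, Tyler's estimator and the COCA estimator are unique and equal.
\end{theorem}
\begin{proof}
Let $T$ be any unit-trace solution of \eqref{tyler}, so that $L_n(I)=0$. By
Lemma~\ref{lin}, the optimal value of \eqref{coca} is zero, and every optimal
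$C$ satisfies $L_n(A)\preceq0$. By Lemma~\ref{eig}, $As_i=a_is_i$ for all $i$,
with scalars $a_i$. General position gives $s_{p+1}=\sum_{i\le p}c_is_i$ with
every $c_i\ne0$. Applying $A-a_{p+1}I$ yields
\[
\sum_{i\le p}c_i(a_i-a_{p+1})s_i=0 .
\]
Since $s_1,\dots,s_p$ is a basis, $A=a_{p+1}I$. Thus $C$ is a multiple of $T$,
and $C=T$ because both have unit trace. As $C$ and $T$ were arbitrary, both
are unique.
\end{proof}

The hypothesis $n\ge p+1$ is that of \cite{swj}. The earlier version \cite{sw}
prints $n\ge p$, but uniqueness is false when $n=p\ge2$; see
Section~\ref{boundary}.

\begin{theorem}\label{cons}
For any structure set with $C_0\in\cS_1$, almost surely every sequence $C_n$ of
COCA estimators converges to $C_0$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Take $T=C_0$, so that the $s_i$ are independent and uniform on the sphere. Let
$L$ be the map attached to the uniform distribution. By symmetry, $L(I)=0$. The
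finitely many coefficients of the linear map $L_n$ are averages of bounded
i.i.d.\ variables, so $L_n\to L$ almost surely. Fix an outcome where this
holds.

By Lemma~\ref{lin}, the optimal value is at most
$\|C_0^{1/2}L_n(I)C_0^{1/2}\|$, which tends to zero. Let $C$ be any limit point
of the bounded sequence $C_n$, and put $A=C_0^{-1/2}CC_0^{-1/2}\succeq0$.
Passing to the limit in \eqref{key} gives $L(A)\preceq0$. By Lemma~\ref{eig},
the eigenspaces of $A$ cover almost all of the sphere. Proper subspaces have
measure zero, so $A$ is a multiple of $I$. Comparing traces gives $C=C_0$.
\end{proof}

\section{Finite sample results}

\subsection{The case $n=p$ and degenerate samples}\label{boundary}
Suppose that $n=p$ and the samples form a basis. Every matrix
$T=\sum_ib_ix_ix_i^H$ with all $b_i>0$ has $x_i^HT^{-1}x_i=1/b_i$. It therefore
solves \eqref{tyler} and, once normalized, minimizes the unstructured program
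\eqref{coca}. So for $p\ge2$ neither estimator is unique. They still agree in
the following sense.

\begin{proposition}
Let $\cS=\cP(p)$, and let $x_1,\dots,x_n$ be any nonzero vectors for which
\eqref{tyler} is solvable. Then the set of COCA estimators is the closure of
the set of unit-trace solutions of \eqref{tyler}.
\end{proposition}
\begin{proof}
The set of COCA estimators is compact and convex. By Lemma~\ref{lin} it
contains every unit-trace solution of \eqref{tyler}. Fix one such solution $T$,
and let $C\succ0$ be a COCA estimator. As in Theorem~\ref{tight}, each $s_i$ is
an eigenvector of $A$, so
\[
\frac pn\sum_i\frac{s_is_i^H}{s_i^HA^{-1}s_i}=\frac pn\sum_iAs_is_i^H=A.
\]
Multiplying by $T^{1/2}$ on the left and right shows that $C$ solves
\eqref{tyler}. A singular COCA estimator $C$ is the limit of the positive
definite COCA estimators $(1-\delta)C+\delta T$ as $\delta\downarrow0$.
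\end{proof}

\subsection{Mean squared error}
Computing $L$ explicitly makes Theorem~\ref{cons} quantitative.

\begin{proposition}
In the setting of Theorem~\ref{cons}, any measurable choice of $C_n$ satisfies
$\E\|C_n-C_0\|^2\le K/n$ for all $n\ge1$. The constant $K$ depends only on $p$,
$C_0$ and the norm.
\end{proposition}
\begin{proof}
Set $\beta=2$ in the real case and $\beta=1$ in the complex case. A standard
Gaussian vector $g$ in dimension $p$ satisfies
$\E[(g^HXg)gg^H]=\beta X+(\Tr X)I$ and $\E|g|^4=p(p+\beta)$. Its length and
direction are independent, so for the uniform distribution
\[
L(X)=\frac{p}{p+\beta}\Big(X-\frac{\Tr X}{p}I\Big).
\]
Take $T=C_0$, and let $\varepsilon$ be the operator norm of $L_n-L$. This map
is an average of $n$ bounded, centered, independent terms in a space of fixed
dimension, so $\E\varepsilon^2=O(1/n)$. Here and below the implied constants
are deterministic and depend only on $p$, $C_0$ and the norm.

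Put $A=C_0^{-1/2}C_nC_0^{-1/2}$ and $a=\Tr A/p$. Then $A=O(1)$, since
$C_n\succeq0$ has unit trace. As $L_n(I)=O(\varepsilon)$, Lemma~\ref{lin} shows
that the optimal residual is $O(\varepsilon)$, and then that
\[
\frac{p}{p+\beta}(A-aI)=L_n(A)+(L-L_n)(A)\preceq O(\varepsilon)\,I.
\]
The eigenvalues of $A-aI$ sum to zero, so this upper bound also bounds them
from below. Hence $C_n-aC_0=O(\varepsilon)$. Taking traces gives
$1-a=O(\varepsilon)$, and so $C_n-C_0=O(\varepsilon)$.
\end{proof}

\section{Discussion}

Tightness and consistency of COCA are the empirical and population cases of one
argument, made of Lemmas~\ref{lin} and~\ref{eig}. The first case yields the
uniqueness of Tyler's estimator as a by-product, and the second does not
involve Tyler's estimator at all.

The consistency proof never uses the convexity of $\cS$, which matters for
computation. It applies to any feasible sequence whose objective tends to zero.
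It therefore also covers inexact solvers, the variant of \cite{swj} with
$d_i>0$, and the unrelaxed moment matching problem. We have kept $p$ fixed
throughout. The sharp dependence of the error on $p$ and on the structure set
is not addressed here.

\end{document}
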